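\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wk}{\rightharpoonup}

\begin{document}

\title{An Entropy Identity and Strong Convergence Result for Time-Discretized Dynamic User Equilibrium with Elastic Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Han, Friesz and Yao approach {\it dynamic user equilibrium with elastic demand} (E-DUE) through weak limits of equilibria with piecewise constant departure rates. We ask whether the rates themselves converge. The answer depends on how a cost is assigned to each time cell. If a cell is assigned its mean cost, as in their construction, the rates generically fail to converge even at a single bottleneck. If it is assigned the cost of its last traveler, weak convergence implies $L^2$ convergence of the link inflows, except at times when a point queue is empty. This holds on every network of point-queue, link-delay and LWR-Lax links, with any number of origin-destination pairs. Sampling the cost at any fixed interior point of the cell fails on some network. For one origin and links of the first two types, the norm distance from the discrete path flows to the set of E-DUE also tends to zero. The proofs rest on an entropy identity for first-in-first-out network loading and use no monotonicity.

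\medskip

\noindent \textbf{Keywords:} \textit{dynamic user equilibrium; elastic demand; time discretization; strong convergence; entropy}
\end{abstract}

\section{Introduction}

This paper studies the finite-dimensional equilibria that \cite{HFYa} use in their analysis of {\it dynamic user equilibrium with elastic demand} (E-DUE). There they are a device for proving existence. Here we ask whether they approximate an E-DUE in the norm of the Hilbert space in which the problem is posed.

\subsection{Introductory remarks on time discretization}

\cite{HFYa} divide the planning horizon into $n$ cells and restrict their variational inequality to departure rates that are constant on each cell. In the restricted problem, travelers compare the mean costs of the cells. The solutions are bounded by a capacity argument, and a weakly convergent subsequence is extracted.

Weak convergence controls cumulative counts and, for the usual link models, travel times. It does not control flow rates: a rate that alternates between zero and twice the correct value converges weakly. Peak rates and other nonlinear functions of the flow may therefore be wrong on arbitrarily fine grids. The usual way to obtain norm convergence for a variational inequality is strong monotonicity, which delay operators lack.

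\subsection{Some history of the convergence question}

Weak limits of piecewise constant equilibria also underlie the existence proofs of \cite{HFYb}, \cite{BH} and \cite{HFSL}. Continuity of delays under weak convergence is proved by \cite{ZM} for the link delay model and by \cite{CCL} for point queues. The strongest approximation theorem we know is due to \cite{OSV}. It concerns single-commodity point-queue networks with a given constant inflow, and shows that arrival times and queues of approximate and packet equilibria converge uniformly. All of these results concern cumulative quantities. We know of no earlier theorem on the convergence of discrete equilibrium flow rates in a general network.

Assigning to a cell the cost at its end is an old idea. It is the ``predictive'' association of costs with flows that \cite{HV} recommend for route choice calculations, where it avoids oscillations. A similar issue arises for scalar Volterra equations of the first kind with smooth data. There, piecewise constant collocation at the fraction $\theta$ of each cell converges when $\theta\geq 1/2$ \citep{Brunner}.

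\subsection{Main results}

We compare the {\it mean rule} of \cite{HFYa} with the {\it $\theta$-rules}, which sample the cost at the fraction $\theta\in(0,1]$ of each cell. We call the case $\theta=1$ the {\it terminal rule}. Exactly one of these rules gives strong convergence on all networks.

\begin{enumerate}
\item Under the terminal rule, every weak limit of discrete equilibria is an E-DUE, and the link inflows converge in $L^2$ (Theorem \ref{main}). On a point-queue link this is asserted while the limiting queue is nonempty. The topology and the origin-destination pairs are arbitrary, and the E-DUE need not be unique.
\item For one origin and point-queue or link-delay links, the norm distance from the terminal-rule path flows to the set of E-DUE tends to zero (Theorem \ref{paths}).
\item Under the mean rule, the departure rate at Vickrey's bottleneck carries an undamped sawtooth, whose amplitude we compute. For nonincreasing inverse demand, norm convergence fails for all but countably many desired arrival times (Theorem \ref{meanthm}).
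\item For every $\theta<1$, the strong convergence in item 1 fails on some point-queue network (Theorem \ref{thetathm}). The scalar threshold $1/2$ thus does not carry over to networks.
\end{enumerate}

The tool behind items 1 and 2 is an identity for the functional $\int u\log u$ (Theorem \ref{identity}). Its total decrease between departure and arrival can be summed over paths or over links. Under the terminal rule, the equilibrium conditions make the sum over paths upper semicontinuous. The link dynamics make the sum over links lower semicontinuous, with a strict loss if the flows oscillate. Since the sums are equal, there is no oscillation. Deducing strong convergence from strict convexity is classical \citep{Visintin}, and other sums over links serve as potentials for single-commodity point queues in \cite{BFA} and \cite{CCO}.

\subsection{Organization}
Section \ref{secback} describes the model and its discretizations. Section \ref{secent} proves the entropy identity. Section \ref{secpos} treats the terminal rule and Section \ref{secneg} the other rules. Routine lemmas are proved in the Appendix.

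\section{Notation and essential background}\label{secback}

A {\it flow} is a bounded, nonnegative, measurable function on $\R$ with compact support. The cumulative curves of flows $u,w$ are written $U,W$, so that $U(t)=\int_{-\infty}^t u$. We write $u^n\wk u$ if the $u^n$ are uniformly bounded, are supported in a common compact set, and converge weakly in $L^2$. For a continuous nondecreasing map $S$, we denote by $S_\#u$ the image of the measure $u\,dt$, identified with its density.

\subsection{Network loading}

A link has a capacity $M>0$ and a free-flow time $d>0$. An inflow $u$ determines an exit time function $T$ and an outflow $w=T_\#u$. Each link of the network may follow any one of three models.

\medskip
\noindent {\bf (PQ)} The point queue of \cite{Vickrey}:
$$T(t)=\max_{s\leq t}\big\{s+d+(U(t)-U(s))/M\big\}.$$
Its {\it queueing set} is the open set $R=\{t: T(t)>t+d\}$.

\medskip
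\noindent {\bf (LD)} The affine link delay model of \cite{Friesz1993}:
$$T(t)=t+d+(U(t)-W(t))/M.$$

\noindent {\bf (LWR)} The LWR-Lax model with an entrance queue \citep{BH, FHNMY}. The link has length $b$ and a strictly concave $C^1$ flux $\phi$ on $[0,\bar\rho]$, which vanishes at both ends and has maximum $M$. Let $K(x)=\max_\rho\{x\phi(\rho)-b\rho\}$. The maximizer is unique, so $K$ is convex and $C^1$, with $0\leq K'\leq M$. It vanishes exactly for $x\leq d=b/\phi'(0)$. With $K^{-1}:[0,\infty)\to[d,\infty)$,
\begin{equation}\label{lwr}
T(t)=\max_{s\leq t}\big\{s+K^{-1}(U(t)-U(s))\big\}.
\end{equation}

\begin{lemma}\label{links}
\begin{itemize}
\item[(a)] In each model $T$ is continuous and nondecreasing, and $T(t)$ depends only on the inflow before $t$. The delay $T(t)-t$ is at least $d$ and is bounded in terms of $\|u\|_1$. Moreover,
\begin{equation}\label{cap}
U(t)-U(s)\leq M\big(T(t)-T(s)\big)\qquad\forall s<t,
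\end{equation}
so that $w\leq M$.
\item[(b)] If $u^n\wk u$, then $T^n\to T$ locally uniformly. For (PQ) and (LD), the $T^n$ are equi-Lipschitz.
\item[(c)] For (PQ), $T'=u/M$ a.e.\ on $R$ and $T'=1$ a.e.\ off $R$. Any inflow that equals $u$ on $R$ and is at most $M$ off $R$ has the same $T$.
\item[(d)] For (LD), $T$ and $Z(t)=t-W(t)/M$ are increasing and bi-Lipschitz, and
\begin{equation}\label{Z}
T=Z+d+U/M,\qquad Z\circ T=Z+d.
\end{equation}
\end{itemize}
\end{lemma}

Let $\mathcal{A}$ be the finite set of links and $\mathcal{W}$ the set of origin-destination pairs. Each $\omega\in\mathcal{W}$ has a set $\cP_\omega$ of simple paths, and $\cP$ is their union. The departure rates $h=(h_p)_{p\in\cP}$ are flows supported in $[t_0,t_f]$. A traveler who departs on $p$ at time $t$ enters the link $a\in p$ at time $\tau_{p,a}(t)$ and arrives at time $\tau_p(t)$. Both maps are compositions of exit time functions along $p$. The function $T_a$ is the one generated by the inflow
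$$u_a=\sum_{p\ni a}u_{p,a},\qquad u_{p,a}=(\tau_{p,a})_\#h_p.$$
The arrival rate of path $p$ is $g_p=(\tau_p)_\#h_p$.

\begin{lemma}\label{loading}
These relations have a unique solution for each $h$. If $h^n\wk h$, then $u_a^n\wk u_a$, and the maps $T^n_a$, $\tau^n_{p,a}$, $\tau_p^n$ converge locally uniformly to those of $h$.
\end{lemma}

Both lemmas are essentially known; proofs are given in the Appendix.

\subsection{E-DUE and its discretizations}

With desired arrival time $T_A$ and schedule penalty $f\geq0$, the effective delay is
$$\Psi_p(t,h)=G(\tau_p(t))-t,\qquad G(x)=x+f(x-T_A).$$
The demands are $Q_\omega=\sum_{p\in\cP_\omega}\int h_p$, and $\Theta:\R_+^{\mathcal{W}}\to\R_{++}^{\mathcal{W}}$ is the inverse demand function. We abbreviate $v_p=\Theta_\omega(Q)$ for $p\in\cP_\omega$. The pair $(h,Q)$ lies in the Hilbert space $E=(L^2[t_0,t_f])^{\cP}\times\R^{\mathcal{W}}$. It is an {\it E-DUE} if, for all $p$ and almost all $t\in[t_0,t_f]$, we have $\Psi_p(t,h)\geq v_p$, with equality when $h_p(t)>0$. We make two assumptions.

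\medskip
\noindent {\bf (H1).} The function $f$ is continuous, and for some $\Delta>-1$ we have $f(y)-f(x)\geq\Delta(y-x)$ whenever $x<y$.

\medskip
\noindent {\bf (H2).} The function $\Theta$ is continuous, and $\Theta_\omega(Q)\leq\Psi_p(t_0,0)$ for all $Q$, $\omega$ and $p\in\cP_\omega$.

\medskip
Assumption (H1) is the condition (A1) of \cite{HFYa}. Assumption (H2) says that the horizon opens before anyone strictly wishes to leave. Some such condition is needed: on a single link with $\Theta\equiv v>\Psi(t_0,0)$, every $h$ has $\Psi(t,h)<v$ near $t_0$, and no E-DUE exists.

By (H1), the inverse $\Gamma=G^{-1}$ is increasing and Lipschitz. Put
$$B=\frac{\max_a M_a}{1+\Delta}.$$
Since $g_p\leq\max_aM_a$, we have $\int_s^th_p\leq(\tau_p(t)-\tau_p(s))\max_aM_a$. Hence
\begin{equation}\label{growth}
\Psi_p(t,h)-\Psi_p(s,h)\geq\int_s^t\Big(\frac{h_p}{B}-1\Big)\qquad\forall s<t.
\end{equation}

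Let $\delta=(t_f-t_0)/n$, $t^j=t_0+j\delta$ and $I^j=(t^{j-1},t^j]$. The cost of the cell $I^j$ on path $p$ is
$$\pi_{p,j}(h)=\frac1\delta\int_{I^j}\Psi_p(t,h)\,dt\qquad\hbox{or}\qquad\pi_{p,j}(h)=\Psi_p(t^{j-1}+\theta\delta,\,h)$$
under the mean rule and the $\theta$-rule respectively.

\begin{definition}{\bf (Discrete equilibrium)}
An $n$-equilibrium is a pair $(h,Q)$ in which each $h_p$ has a constant value $h_{p,j}\geq0$ on each $I^j$, and $\pi_{p,j}(h)\geq v_p$ for all $p,j$, with equality when $h_{p,j}>0$.
\end{definition}

For the mean rule, these are the complementarity conditions of the variational inequality of \cite{HFYa} on the cone of piecewise constant flows.

\section{An entropy identity for network loading}\label{secent}

For a flow $u$ let $H(u)=\int u\log u$, with $0\log0=0$. The {\it dissipation} of a link with inflow $u$ and outflow $w$ is
$$\Sigma(u)=H(u)-H(w).$$
Suppose that $S$ is nondecreasing and Lipschitz, and that $u$ and $g=S_\#u$ are flows. Changing variables gives $u=(g\circ S)S'$ a.e.\ and $H(g)=\int u\log(g\circ S)$. Therefore
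\begin{equation}\label{change}
H(u)-H(S_\#u)=\int u\log S'.
\end{equation}

\begin{theorem}\label{identity}{\bf (Entropy identity)}
For every vector $h$ of departure rates,
$$\sum_{p\in\cP}\big[H(h_p)-H(g_p)\big]=\sum_{a\in\mathcal{A}}\Sigma_a(u_a).$$
\end{theorem}

\begin{proof}
Fix a link $a$. Write $u_{p,a}=\alpha_pu_a$ with $\sum_{p\ni a}\alpha_p=1$, and let $w_{p,a}=(T_a)_\#u_{p,a}$. There are countably many maximal nondegenerate intervals on which $T_a$ is constant. By \eqref{cap} they carry no inflow, and $T_a$ is injective off them. Hence $w_{p,a}=(\alpha_p\circ T_a^{-1})w_a$, and
$$\sum_{p\ni a}H(u_{p,a})-H(u_a)=\int u_a\sum_{p\ni a}\alpha_p\log\alpha_p=\sum_{p\ni a}H(w_{p,a})-H(w_a).$$
Thus $\Sigma_a(u_a)=\sum_{p\ni a}[H(u_{p,a})-H(w_{p,a})]$. When we sum over $a$, the terms belonging to each path telescope.
\end{proof}

The dissipation is a difference of two functionals, so it is not obviously semicontinuous. The next result shows that it is, and that it detects oscillation.

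\begin{proposition}\label{lsc}
If $u^n\wk u$ on a link, then $\liminf\Sigma(u^n)\geq\Sigma(u)$. If moreover $\Sigma(u^n)\to\Sigma(u)$, then:
\begin{itemize}
\item[(i)] for (LD) and (LWR), $u^n\to u$ and $w^n\to w$ in $L^2(\R)$;
\item[(ii)] for (PQ), $u^n\to u$ in $L^2(R)$, where $R$ is the queueing set of $u$;
\item[(iii)] for (PQ) and (LD), $\|(T^n)'-T'\|_{L^2(\R)}\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $z\log z-z^2/(2C)$ is convex on $[0,C]$. So if $0\leq z^n\leq C$ and $z^n\wk z$, weak lower semicontinuity gives
\begin{equation}\label{convex}
\liminf\Big[H(z^n)-\frac{1}{2C}\|z^n-z\|_2^2\Big]\geq H(z).
\end{equation}

We claim that for both (PQ) and (LD),
\begin{equation}\label{TlogT}
\Sigma(u)=M\int T'\log T'.
\end{equation}
By \eqref{change}, $\Sigma(u)=\int u\log T'$. For (PQ) the claim now follows from Lemma \ref{links}(c). For (LD), \eqref{Z} gives $u=M(T'-Z')$ and $(Z'\circ T)T'=Z'$. Both $T'$ and $Z'$ equal $1$ outside a compact set. Substituting $x=T(t)$, we find
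$$\int Z'(x)\log Z'(x)\,dx=\int Z'(t)\log\frac{Z'(t)}{T'(t)}\,dt.$$
Hence $\int Z'\log T'=0$, which proves \eqref{TlogT}.

Apply \eqref{convex} to $(T^n)'$, restricted to a bounded interval outside which all these derivatives equal $1$. This gives the semicontinuity and (iii) for both models. For (PQ), each point of $R$ lies in the queueing set of $u^n$ for large $n$, so (ii) follows from (iii) and Lemma \ref{links}(c).

For (LD), let $S^n$ be the $m$-fold iterate of $T^n$, so that $Z^n=Z^n\circ S^n-md$. Given a bounded interval, choose $m$ so large that every $S^n$ maps it beyond a time after which the link is empty for all $n$. On that interval $(Z^n)'=(S^n)'$, which converges in $L^2$ by (iii) and Lemma \ref{compose}. Since $u^n=M((T^n)'-(Z^n)')$ and $w^n=M(1-(Z^n)')$, we obtain (i).

For (LWR), formula \eqref{lwr} says that $\min_s\{U(s)+K(T(t)-s)\}=U(t)$. Since $U(t)=W(T(t))$ and $T$ is onto, we have the Lax formula
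$$W(x)=\min_s\{U(s)+K(x-s)\}.$$
Take $x$ at which $W$ and all $W^n$ are differentiable. For any minimizer $s$, the function $U(s)+K(\cdot-s)$ touches $W$ from above at $x$, so $w(x)=K'(x-s)$. Likewise $w^n(x)=K'(x-s_n)$, where the minimizers $s_n$ can be chosen bounded. Since $U^n\to U$ uniformly, every cluster point of $s_n$ is a minimizer for $U$. Hence $w^n\to w$ almost everywhere and boundedly, and $H(w^n)\to H(w)$. The semicontinuity and (i) follow from \eqref{convex} applied to $u^n$.
\end{proof}

\section{Strong convergence under the terminal rule}\label{secpos}

\subsection{Convergence of link flows on general networks}

\begin{theorem}\label{main}{\bf (Strong convergence of link flows)}
Assume (H1) and (H2), and use the terminal rule. For each $n$ an $n$-equilibrium exists, and all $n$-equilibria satisfy $h_p\leq B$. In particular, any sequence of them has a weakly convergent subsequence.

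Let $(h^n,Q^n)$ be $n$-equilibria with $h^n\wk h^*$ along a sequence $n\to\infty$. Then $Q^n\to Q^*$, the pair $(h^*,Q^*)$ is an E-DUE, and:
\begin{itemize}
\item[(i)] on each (LD) or (LWR) link, $u_a^n\to u_a^*$ and $w_a^n\to w_a^*$ in $L^2(\R)$;
\item[(ii)] on each (PQ) link, $u_a^n\to u_a^*$ in $L^2(R_a^*)$;
\item[(iii)] on each (PQ) or (LD) link, $\|(T_a^n)'-(T_a^*)'\|_{L^2(\R)}\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
[\emph{Existence and bound}] By (H2), $\Psi_p(t_0,h)\geq\Psi_p(t_0,0)\geq v_p$ for every $h$. An $n$-equilibrium therefore satisfies
\begin{equation}\label{nodes}
\Psi_p(t^j,h)\geq v_p\quad(0\leq j\leq n),\qquad\hbox{with equality if }h_{p,j}>0.
\end{equation}
Applying \eqref{growth} to a used cell gives $h_{p,j}\leq B$.

By Lemma \ref{loading}, the map that sends $h$ to the projection of $(h_{p,j}-\pi_{p,j}+v_p)_{p,j}$ onto the box $[0,2B]^{n|\cP|}$ is continuous. Brouwer's theorem gives a fixed point. At that point $\pi_{p,j}\geq v_p$ if $h_{p,j}<2B$, and $\pi_{p,j}\leq v_p$ if $h_{p,j}>0$. If $j$ were the first index with $h_{p,j}=2B$, we would have $\Psi_p(t^{j-1},h)\geq v_p$, and \eqref{growth} would give $\pi_{p,j}>v_p$. So no such index exists, and the fixed point is an $n$-equilibrium.

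\smallskip
[\emph{The weak limit}] Clearly $Q^n\to Q^*$ and $v_p^n\to v_p^*$. By Lemma \ref{loading}, the step function with values $\pi_{p,j}(h^n)-v_p^n$ converges uniformly to $\Psi_p(\cdot,h^*)-v_p^*$. It is nonnegative and orthogonal to $h_p^n$. Its limit is thus nonnegative and orthogonal to $h_p^*$, so $(h^*,Q^*)$ is an E-DUE.

\smallskip
[\emph{The sum over paths}] Put $\Gamma_p^n(t)=\Gamma(t+v_p^n)$ and $\Gamma_p^*(t)=\Gamma(t+v_p^*)$. Let $\lambda_p^n$ be the step function formed by the cell averages of $(\Gamma_p^n)'$. Continuity of translation in $L^1$ gives $\lambda_p^n\to(\Gamma_p^*)'$ in $L^1[t_0,t_f]$.

Condition \eqref{nodes} says that $\tau_p^n(t^j)\geq\Gamma_p^n(t^j)$, with equality at the end of each used cell. The travelers of a used cell $I^j$ have mass $\delta h_{p,j}^n$ and arrive during $J^j=[\tau_p^n(t^{j-1}),\tau_p^n(t^j)]$. Consequently
\begin{equation}\label{key}
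|J^j|\leq\Gamma_p^n(t^j)-\Gamma_p^n(t^{j-1})=\delta\lambda^n_{p,j}.
\end{equation}
By Jensen's inequality,
$$\int_{J^j}g_p^n\log g_p^n\geq\delta h_{p,j}^n\log\frac{\delta h_{p,j}^n}{|J^j|}\geq\delta h_{p,j}^n\log\frac{h_{p,j}^n}{\lambda_{p,j}^n}.$$
The intervals $J^j$ have disjoint interiors and carry all of $g_p^n$. Summing, we get for every $\varepsilon>0$
$$H(h_p^n)-H(g_p^n)\leq\int h_p^n\log\max\{\lambda_p^n,\varepsilon\}.$$
The logarithm converges in $L^1$ and $h_p^n\wk h_p^*$. Let $n\to\infty$ and then $\varepsilon\downarrow0$ to obtain
\begin{equation}\label{usc}
\limsup\big[H(h_p^n)-H(g_p^n)\big]\leq\int h_p^*\log(\Gamma_p^*)'=H(h_p^*)-H(g_p^*).
\end{equation}
The equality is \eqref{change}: at an E-DUE we have $\tau_p^*=\Gamma_p^*$ a.e.\ where $h_p^*>0$, so $g_p^*=(\Gamma_p^*)_\#h_p^*$.

\smallskip
[\emph{The sum over links}] Summing \eqref{usc} over $p$ and using Theorem \ref{identity} on both sides yields
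$$\limsup\sum_a\Sigma_a(u_a^n)\leq\sum_a\Sigma_a(u_a^*).$$
By Proposition \ref{lsc}, $\liminf\Sigma_a(u_a^n)\geq\Sigma_a(u_a^*)$ for each $a$. Hence every term converges, and the same proposition gives (i)--(iii).
\end{proof}

\begin{remark}
The identity also constrains exact equilibria. Let $f(x)=\max\{-\beta x,\gamma x\}$ with $0<\beta<1$ and $\gamma>0$, and let all links be (PQ) or (LD). If $N_e$ travelers arrive early and $N_l$ late in an E-DUE, then Theorem \ref{identity}, \eqref{TlogT} and the equality in \eqref{usc} give
$$N_e\log\frac1{1-\beta}-N_l\log(1+\gamma)=\sum_aM_a\int\big(T_a'\log T_a'-T_a'+1\big)\geq0.$$
Thus the ratio of late to early travelers has a bound that is independent of the network.
\end{remark}

\subsection{Convergence of path flows for a single origin}

Link flows do not in general determine path flows, so the appropriate statement concerns the distance to the solution set. The proof uses the decomposition of single-origin equilibria by departure time, an idea due to \cite{KA}.

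\begin{theorem}\label{paths}{\bf (Strong convergence of path flows)}
Assume (H1) and (H2). Suppose that all trips have the same origin, that each $\cP_\omega$ contains all simple paths of the pair $\omega$, and that all links are (PQ) or (LD). Then for any terminal-rule $n$-equilibria $(h^n,Q^n)$, the distance in $E$ from $(h^n,Q^n)$ to the set of E-DUE tends to zero. In particular, if the E-DUE is unique, the whole sequence converges to it in norm.
\end{theorem}

\begin{proof}
It suffices to treat a subsequence with $h^n\wk h^*$. Discard links that lie on no path. Let $\ell_a(t)$ be the earliest time at which the tail of $a$ can be reached by a traveler who leaves the origin at $t$. Cycles never help, so $\ell_a$ is a minimum of finitely many compositions of exit time functions. Call $p$ {\it direct at $t$} if $\tau_{p,a}(t)=\ell_a(t)$ for all $a\in p$.

\smallskip
[\emph{Used paths are direct}] Let $h^n_{p,j}>0$, and suppose that $\tau^n_{p,a}(t^j)>\ell^n_a(t^j)$ for some $a\in p$. Then $\tau^n_{p,a}(s)\geq\ell_a^n(t^j)$ for some $s<t^j$. A traveler could leave at $t^j$, take a fastest route to $a$, and follow $p$ from there. She would arrive by the time $\tau^n_p(s)$, which is less than $\tau^n_p(t^j)$ because capacities are finite. This contradicts \eqref{nodes}. So $p$ is direct at $t^j$.

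Let $\cP(t)$ be the set of paths that, under $h^*$, are direct at $t$ and satisfy $\Psi_p(t,h^*)=v_p^*$. By uniform convergence, if $p\notin\cP(t)$ then $h_p^n(t)=0$ for large $n$.

Put $x_a(y)=\sum_{p\ni a}y_p$. Under $h^n$, users of $a$ who leave by $t^j$ enter it by $\ell_a^n(t^j)$, and later users enter it no earlier. Therefore
\begin{equation}\label{cohort}
\int_{t_0}^{t^j}x_a(h^n)=U_a^n\big(\ell_a^n(t^j)\big)\qquad(0\leq j\leq n).
\end{equation}

[\emph{A family of polytopes}] Let $c_a^n=(U_a^n\circ\ell_a^n)'$ for an (LD) link and $c_a^n=M_a(T_a^n\circ\ell_a^n)'$ for a (PQ) link. Define $c_a^*$ likewise. By Theorem \ref{main} and Lemma \ref{compose}, $c_a^n\to c_a^*$ in $L^2[t_0,t_f]$, and so do the cell averages $\bar c_a^n$.

Call $a$ {\it tight at $t$} if it is an (LD) link, or a (PQ) link with $\ell_a^*(t)\in R_a^*$. By \eqref{cohort} and \eqref{cap}, $x_a(h^n(t))\leq\bar c_a^n(t)$. If $a$ is tight at $t$, equality holds for large $n$; for (PQ) this is because a fixed neighborhood of $\ell_a^*(t)$ eventually lies in $R_a^n$. Let $Y(t)$ be the set of $y\in[0,B]^{\cP}$ such that
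$$y_p=0\ \hbox{ for }p\notin\cP(t),\qquad x_a(y)\leq c_a^*(t)\ \hbox{ for all }a,$$
with equality for the links that are tight at $t$. We have shown that the violation of these constraints by $h^n$ tends to zero in $L^2$. They are linear, so $h^*(t)\in Y(t)$ a.e. Lemma \ref{repair} now gives measurable $y^n(t)\in Y(t)$ with demand exactly $Q^*$ and $\|y^n-h^n\|_2\to0$.

\smallskip
[\emph{Each $(y^n,Q^*)$ is an E-DUE}] Propagate $y^n$ with the functions $T_a^*$. It uses only direct paths, so the inflow to $a$ is $(\ell_a^*)_\#x_a(y^n)$. Similarly $u_a^*=(\ell_a^*)_\#x_a(h^*)$. On an (LD) link these inflows coincide. On a (PQ) link they coincide on $R_a^*$. Off $R_a^*$ the new inflow is at most $M_a$, because $c_a^*=M_a(\ell_a^*)'$ a.e.\ on $\{\ell_a^*\notin R_a^*\}$. By Lemma \ref{links}(c), the new inflows generate the same functions $T_a^*$. Uniqueness of the loading gives $\Psi(\cdot,y^n)=\Psi(\cdot,h^*)$. Since $y^n(t)$ uses only paths in $\cP(t)$, the pair $(y^n,Q^*)$ is an E-DUE.
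\end{proof}

\section{Failure of strong convergence under the other rules}\label{secneg}

In this section $f(x)=\max\{-\beta x,\gamma x\}$, with $0<\beta<1$ and $\gamma>0$. Consider first a single (PQ) link, for which $B=M/(1-\beta)$. For $v>d$ put
$$t_-(v)=T_A-d-\frac{v-d}{\beta},\qquad t_\circ(v)=T_A-v,\qquad t_+(v)=T_A-d+\frac{v-d}{\gamma}.$$
Let $\Theta$ be continuous and nonincreasing, with $\Theta(0)>d$ and
$$t_0<t_-(\Theta(0))<t_+(\Theta(0))<t_f.$$
The E-DUE is then unique and well known \citep{ADL}. Its cost $v^*>d$ solves $v=\Theta(S(v))$, where $S(v)=M(1/\beta+1/\gamma)(v-d)^+$. Writing $t_-^*=t_-(v^*)$ and so on,
$$h^*=B\ \hbox{ on }(t_-^*,t_\circ^*),\qquad h^*=\frac{M}{1+\gamma}\ \hbox{ on }(t_\circ^*,t_+^*),\qquad h^*=0\ \hbox{ elsewhere}.$$
The queueing set is $(t_-^*,t_+^*)$.

\subsection{The mean rule}

\begin{theorem}\label{meanthm}{\bf (Undamped sawtooth)}
In this setting, mean-rule $n$-equilibria exist for all large $n$. Let $h^n$ be any choice of them, with costs $v^n$, and write $t_-(v^n)=t^{i_n}+\xi_n\delta$ with $\xi_n\in(-\frac12,\frac12]$. Then $h^n\wk h^*$, but the early departure rates alternate between the values $B(1\pm2\beta\xi_n)$, and
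\begin{equation}\label{error}
\int_{t_-^*}^{t_\circ^*}(h^n-h^*)^2=(2\beta B\xi_n)^2(t_\circ^*-t_-^*)+O(\delta).
\end{equation}
The sequence $h^n$ does not converge in $L^2$ unless $T_A$ lies in a countable set that depends only on $\beta,\gamma,d,t_0,t_f$. If $\Theta$ is constant, it never converges.
\end{theorem}

\begin{proof}
[\emph{The cost}] Averaging \eqref{growth} over $s\in I^{j-1}$ with $t=s+\delta$ gives
$$\pi_j-\pi_{j-1}\geq\delta\Big(\frac{h_{j-1}+h_j}{2B}-1\Big).$$
For large $n$ the first cell costs more than $\Theta(0)$ and is unused. The arguments in the first two parts of the proof of Theorem \ref{main}, with the box $[0,3B]^n$, now give existence, $h^n\leq2B$ and $h^n\wk h^*$.

The functions $e=\Psi(\cdot,h^n)-v^n$ are equi-Lipschitz. So for some $C$ we have $e\geq-C\delta$ on $[t_0,t_f]$ and $e\leq C\delta$ on used cells. The second bound confines arrivals to an interval of length $S(v^n+C\delta)/M$. The first forces a queue wherever $\Psi(t,0)<v^n-C\delta$, which is an interval of length $S(v^n-C\delta)/M$. Hence $Q^n=S(v^n)+O(\delta)$. As $\Theta$ is nonincreasing, $(v^n-v^*)(Q^n-Q^*)\leq0$. It follows that
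\begin{equation}\label{rate}
v^n=v^*+O(\delta).
\end{equation}

[\emph{The early cells}] Write $i=i_n$ and $\xi=\xi_n$. We always have $e(t)\geq\beta(t_-(v^n)-t)$. So the cells up to $I^i$ are unused, and $e(t^i)=\beta\xi\delta$.

On cells with only early arrivals, costs may be computed with the linear penalty $-\beta x$. Then $e'=h/B-1$ whenever $h\geq M$ or a queue is present. The rates
$$h_{i+1+m}=B\big(1-2\beta\xi(-1)^m\big),\qquad m=0,1,2,\dots,$$
are all at least $M$. They make $e$ affine on each cell, with $e(t^{i+m})=(-1)^m\beta\xi\delta$, so each cell mean of $e$ is zero. Given the earlier rates, the cost of a cell is nondecreasing in its own rate. It is strictly increasing above $M$, and everywhere if the cell starts with a queue. By induction the displayed rates are forced. The one exception is that for $\xi=\frac12$ the first rate may be any number in $[0,M]$, which does not affect later cells.

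An arrival is early or on time exactly when $t+e(t)\leq t_\circ(v^n)$. The pattern therefore lasts until $t_\circ(v^n)+O(\delta)$, and \eqref{error} follows from \eqref{rate}.

If $\Theta$ is constant, then $|\xi_n|$ is the distance from $n(t_-^*-t_0)/(t_f-t_0)$ to $\Z$. This does not tend to zero, because $t_0<t_-^*<t_f$.

\smallskip
[\emph{General demand}] Suppose that $h^n\to h^*$ in $L^2$, so that $\xi_n\to0$. Define $k=k_n$ by $T^n(t^k)\leq T_A<T^n(t^{k+1})$. Then $e(t^k)=o(\delta)$, and the queueing delay at $t^k$ tends to $v^*-d>0$. Thus $(T^n)'=h^n/M$ on $I^{k+1}$, and this cell is used. Let its rate be $\rho B$, let $T^n(t^k+x\delta)=T_A$, and put $\mu=(\beta+\gamma)/(1-\beta)$. For $s\in[0,1]$,
$$e(t^k+s\delta)/\delta=(\rho-1)s+\mu\rho(s-x)^++o(1).$$
The mean is zero, so $\rho=1/(1+\mu(1-x)^2)+o(1)$. Evaluating at $s=1$, and using $t+e(t)=t_\circ(v^n)$ at $s=x$, we get
\begin{equation}\label{kink}
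\frac{e(t^{k+1})}{\delta}=\frac{\mu x(1-x)}{1+\mu(1-x)^2}+o(1),\qquad\frac{t_\circ(v^n)-t^k}{\delta}=\frac{x}{1+\mu(1-x)^2}+o(1).
\end{equation}

The queue persists for a fixed length of time after $t^{k+1}$, during which $e'=(1+\gamma)h^n/M-1$. In that period a used cell reverses the sign of $e$, and an unused cell lowers $e$ by $\delta$. So $\zeta_n={\rm dist}(e(t^j)/\delta,\Z)$ is the same at all these grid points, and $|e'|\geq2\zeta_n$ on all these cells. Convergence to $h^*$ forces $\zeta_n\to0$.

The first rational function in \eqref{kink} is an integer at only finitely many $x\in[0,1]$. Hence $t_\circ(v^n)=t^{k_n}+\delta(y_n+o(1))$, with $y_n$ in a finite set $\mathcal{Y}$ that depends only on $\mu$. Now $t_\circ(v)-\beta t_-(v)=(1-\beta)(T_A-d)$ for every $v$. With $\alpha=(1-\beta)(T_A-d-t_0)/(t_f-t_0)$, this gives
$$n\alpha=k_n+y_n-\beta i_n+o(1).$$
By \eqref{rate}, the differences $k_{n+1}-k_n$ and $i_{n+1}-i_n$ are bounded. Subtracting consecutive equations shows that $\alpha\in\Z+\beta\Z+\mathcal{Y}-\mathcal{Y}$, which is a countable set.
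\end{proof}

\subsection{Sampling at an interior point}

\begin{theorem}\label{thetathm}{\bf (No interior sampling point suffices)}
For every $\theta\in(0,1)$ there is a (PQ) network with constant $\Theta$, satisfying (H1) and (H2), and a weakly convergent sequence of $\theta$-rule $n$-equilibria for which conclusion (ii) of Theorem \ref{main} fails.
\end{theorem}

\begin{proof}
On a single link with $\Theta\equiv v$, any initial string of cells that satisfies the equilibrium conditions extends to an $n$-equilibrium. Indeed, the cost of the next cell is independent of later cells, and is continuous and unbounded in its own rate.

\smallskip
[\emph{The case $\theta=\frac12$}] The analysis of the early cells in Theorem \ref{meanthm} applies unchanged, since an affine function takes its mean at the midpoint. So \eqref{error} holds, and $\xi_n\not\to0$.

\smallskip
In the other two cases let $[t_0,t_f]=[0,4]$, $d=\frac12$ and $n=4m$, so that $\delta=1/m$.

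\smallskip
[\emph{The case $\theta<\frac12$}] Take a single link. Choose a rational $r\in(\theta,1-\theta)$, and set $\beta=\theta/r$. Choose $v-d>0$ small, and $T_A$ such that $t_-(v)=1-r$. If $m\equiv1$ modulo the denominator of $r$, some grid point is $t^i=t_-(v)+r\delta$.

The cells up to $I^i$ are sampled before $t_-(v)$, and we leave them unused. Then $e=\Psi-v$ has $e(t^i)=-\theta\delta$. Continue with the rates $2B,0,2B,0,\dots$ on all cells that end before $t_\circ(v)-\delta$. Then $e$ moves with slope $\pm1$ between $-\theta\delta$ and $(1-\theta)\delta$. The queue does not vanish, because $e$ stays above its free-flow value $\beta(t_-(v)-t)$. The sampled value of $e$ is $0$ in used cells and $(1-2\theta)\delta>0$ in unused ones. Extend this string to an $n$-equilibrium. Applying \eqref{growth} between consecutive sampling points bounds all rates by $B/\theta$. Any weak limit equals $B>M$ on $(t_-(v),t_\circ(v))$, where $|h^n-B|=B$ except on a set of measure $O(\delta)$.

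\smallskip
[\emph{The case $\theta>\frac12$}] We use several origins whose grids reach one bottleneck out of phase. Put $\kappa=(1-\theta)/\theta<1$ and $\eta=(1-\kappa)^2/2$. Fix a small $\sigma>0$, and then a much smaller $\varepsilon>0$. Choose an integer $N$ and a multiple $P$ of $1/N$ with
$$\theta\leq P\leq\theta+\varepsilon/N,\qquad P<1.$$
This is possible with $P=\theta$ if $\theta$ is rational, and by density of $N\theta$ modulo $1$ otherwise.

Origin $i\in\{1,\dots,N\}$ has an access link with free-flow time $i/N$ and capacity $2$. It leads to a common link with $M=1$, which ends at the destination. Set
$$\beta=\frac{\sigma}{1+\sigma},\qquad\gamma=\frac{\sigma}{1-\sigma},\qquad v=d+\sigma P,\qquad T_A=1+d+(1+\sigma)P,$$
and $\Theta_i\equiv v+i/N$. For the common link, $t_-(v)=1$, $t_\circ(v)=1+P$ and $t_+(v)=1+2P$. In particular (H2) holds. The equilibrium inflow $u^*$ of this link is $1+\sigma$ on $(1,1+P)$ and $1-\sigma$ on $(1+P,1+2P)$. On these intervals $T^*=1+d+U^*$.

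As long as the access links have no queues, a traveler from any origin who reaches the common link at time $s$ has excess cost $e(s)=G(T(s))-s-v$. We measure time by $s$ from now on. Let $m\equiv1$ modulo $N$. Then the grid of origin $i$ lies in $i\delta/N+\delta\Z$. So every interval $(s,s+\delta]$ with $s\in[1,3]\cap(\delta/N)\Z$ is a cell of some origin, and all sampling points lie in $\theta\delta+(\delta/N)\Z$.

Let $s_k=1+kP\delta$ and $z_k=s_k+\theta\delta$, so that $s_m=1+P$ and $s_{2m}=1+2P$. We use only the cells $(s_k,s_k+\delta]$ with $0\leq k<2m$. Their rates are defined by
$$r_0=1+\sigma,\qquad\theta r_k+(1-\theta)r_{k-1}=\frac{U^*(z_k)-U^*(z_{k-1})}{\delta}.$$
Since $s_{k-1}+\delta\leq z_k\leq s_{k+1}$, the function $F=U-U^*$ vanishes at every $z_k$ with $k<2m$. It also vanishes on $[1,z_0]$.

The recursion reads $r_k=1-\kappa r_{k-1}+O(\sigma)$. Without the error terms, its solution stays in $[1-\kappa,1]$ and has $r_{k-1}+r_k\geq1+2\eta$. As $\kappa<1$, the accumulated error is $O(\sigma)$ uniformly in $k$ and $m$. For small $\sigma$ we therefore have
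\begin{equation}\label{overlap}
0<r_k<2,\qquad r_{k-1}+r_k\geq1+\sigma+\eta.
\end{equation}
In particular the access links have no queues.

Fix $1\leq k<2m$. The first possible sampling point after $z_{k-1}$ is $z'=z_{k-1}+\delta/N$. It lies in the overlap $[s_k,s_{k-1}+\delta]$ of two used cells, where $F'\geq\eta$. On $[z_{k-1},s_k]$, which has length at most $\varepsilon\delta/N$, we have $F'\geq-2$. Hence $F\geq-2\varepsilon\delta$ on $[z_{k-1},z']$, and
$$F(z')\geq\big(\eta(1-\varepsilon)-2\varepsilon\big)\delta/N>0.$$
Moreover $F$ is concave on $[s_k,z_k]$, so $F\geq0$ on $[z',z_k]$.

No sampling point lies in $(z_{2m-1},s_{2m}]$. So $F\geq0$ at all sampling points in $[1,1+2P]$. At these points $T\geq1+d+U\geq T^*$, and hence $e\geq0$. Outside $[1,1+2P]$ we have $e\geq0$ even on an empty road.

It remains to show that $e(z_k)=0$. A point $s\in[1,z_{2m-1}]$ with $F(s)<0$ is at distance at least $(2\theta-1)\delta$ from both $1$ and $1+2P$. At such a point
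$$U^*(s)-(s-1)\geq\sigma(2\theta-1)\delta\geq2\varepsilon\delta.$$
Thus $U(s)\geq s-1$ throughout $[1,z_{2m-1}]$. The maximum in (PQ) is therefore attained at $s=1$, which gives $T(z_k)=1+d+U(z_k)=T^*(z_k)$ and $e(z_k)=0$.

We have constructed $n$-equilibria whose inflows to the common link satisfy $u^n\wk u^*$. By \eqref{overlap}, $u^n\geq u^*+\eta$ on a subset of the queueing set whose measure tends to $2(1-P)>0$. Any weakly convergent subsequence of the path flows has the required property.
\end{proof}

\section{Conclusion}

The finite-dimensional equilibria of \cite{HFYa} need not approximate equilibrium flow rates, even at one bottleneck. Among the mean rule and the rules that sample each cell at a fixed point, only the terminal rule does so on all the networks considered here. Its advantage is inequality \eqref{key}: the travelers of a cell arrive within the window that equilibrium allots to that cell. The entropy identity turns this inequality into strong convergence on every link at once.

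Several questions remain open. We have not obtained a rate of convergence, and we do not know whether Theorem \ref{paths} holds with several origins or with (LWR) links. Models with spillback are also not covered, since the dissipation of a link then depends on more than its own inflow.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{links}]
Model (PQ) has the form \eqref{lwr} with $K^{-1}(y)=d+y/M$. For both (PQ) and (LWR), the maximum may be restricted to $t-K^{-1}(\|u\|_1)\leq s\leq t$. This gives continuity, the bounds on $T(t)-t$, and the convergence in (b). Since $K^{-1}$ increases at rate at least $1/M$, inserting a maximizer for $T(s)$ into the formula for $T(t)$ gives \eqref{cap}.

For (PQ), the function $T-d-U/M$ is the running maximum of $t-U(t)/M$, and it is locally constant on $R$. This gives the Lipschitz bound and the formulas for $T'$. Let $\tilde u$ be another inflow as in (c). Then $T-d-\tilde U/M$ is nondecreasing and is constant on each component of $R$. It dominates $t-\tilde U(t)/M$, with equality off $R$. It is therefore the running maximum of that function, which proves (c).

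For (LD), $Z(t)=t$ until the first exit. Suppose that $Z$ is known up to time $x$, with $0<c\leq Z'\leq1$. Then $T=Z+d+U/M$ is known up to $x$, and $c\leq T'\leq C=1+\|u\|_\infty/M$. Since $T(t)\geq t+d$, the relation $W\circ T=U$ determines $Z$ up to $x+d$. This relation is equivalent to $Z\circ T=Z+d$, so $Z'\circ T=Z'/T'\in[c/C,1]$. After a number of steps bounded in terms of the support and mass of $u$, the link is empty for good and $Z'=T'=1$. This proves (d), and (a) follows because $T'\geq u/M$. If $u^n\wk u$, the bi-Lipschitz bounds are uniform. Every locally uniform limit of $(T^n,Z^n)$ solves \eqref{Z} for $u$, so (b) follows from the Arzel\`a-Ascoli theorem and uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{loading}]
The flows $u_{p,a}$ up to time $t$ determine every $T_a$ up to $t$. They therefore determine all the flows $u_{p,a}$ up to $t+\min_ad_a$. Induction gives existence and uniqueness. If $h^n\wk h$, the $u_{p,a}^n$ are uniformly bounded and have a common compact support. Along any subsequence on which they converge weakly, the $T_a^n$ converge locally uniformly to the exit time functions of the limiting inflows. The relations $u_{p,a}^n=(\tau_{p,a}^n)_\#h_p^n$ then pass to the limit, and uniqueness identifies that limit.
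\end{proof}

\begin{lemma}\label{compose}
Let $S^n\to S$ and $T^n\to T$ locally uniformly, where all the functions are nondecreasing and equi-Lipschitz. If their derivatives converge in $L^2_{\rm loc}$, then so do the derivatives of $T^n\circ S^n$ and $\min\{S^n,T^n\}$.
\end{lemma}

\begin{proof}
The derivatives are bounded, so we may work in $L^1$. Let $I,J$ be bounded intervals with $S^n(I)\subset J$ for all $n$. For continuous $\varphi$, a change of variables gives
$$\big\|(T^n\circ S^n)'-(\varphi\circ S^n)(S^n)'\big\|_{L^1(I)}\leq\|(T^n)'-\varphi\|_{L^1(J)}.$$
The same holds for $S$ and $T$. Also $(\varphi\circ S^n)(S^n)'\to(\varphi\circ S)S'$ in $L^1(I)$. Letting $\varphi$ approach $T'$ in $L^1(J)$ proves the first claim.

The derivative of $\min\{S^n,T^n\}$ is a.e.\ equal to $(S^n)'$ or $(T^n)'$. Where $S\neq T$ the choice is eventually the correct one, and $S'=T'$ a.e.\ where $S=T$.
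\end{proof}

\begin{lemma}\label{repair}
Let $Y(t)=\{y\in[0,B]^{\cP}:A(t)y\leq b(t)\}$, where $A$ and $b$ are bounded and measurable, and $A$ takes finitely many values. Let $h^*$ be a measurable selection of $Y$. Suppose that $0\leq h^n_p\leq B$, that $\|(Ah^n-b)^+\|_2\to0$, and that the demands satisfy $Q(h^n)\to Q^*=Q(h^*)$. Then there are measurable selections $y^n$ with $Q(y^n)=Q^*$ and $\|y^n-h^n\|_2\to0$.
\end{lemma}

\begin{proof}
By the theorem of \cite{Hoffman}, the distance from a point to a nonempty polyhedron is at most a constant times the violation of its constraints, and the constant depends only on the constraint matrix. Projecting pointwise, we may assume that each $h^n$ is a selection.

We use induction on the dimension of the convex set $\mathcal{C}$ of demands of selections. If $Q^*$ lies in the relative interior of $\mathcal{C}$, there are $\varepsilon_n\in[0,1]$ tending to $0$ and selections $z^n$ with $Q^*=(1-\varepsilon_n)Q(h^n)+\varepsilon_nQ(z^n)$. Take $y^n=(1-\varepsilon_n)h^n+\varepsilon_nz^n$. This case includes dimension zero.

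Otherwise some linear functional $\sum_\omega c_\omega Q_\omega$ is nonconstant on $\mathcal{C}$ and is maximized at $Q^*$. Put $\psi(y)=\sum_\omega c_\omega\sum_{p\in\cP_\omega}y_p$. Then $h^*(t)$ maximizes $\psi$ on $Y(t)$ for a.e.\ $t$. The bounded nonnegative function $\psi(h^*)-\psi(h^n)$ has integral tending to zero, so it tends to zero in $L^2$. We may therefore add the constraint $\psi(y)\geq\psi(h^*(t))$ to $Y(t)$ and keep all the hypotheses. This lowers the dimension of $\mathcal{C}$.
\end{proof}

\end{document}
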